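\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\title{The optimal cost of encoding neural networks\\ as compositional tensor trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigel, Miranda, Nouy and Sommer proved that a deep neural network of width $p$ and depth $L$, with activation in the span of the basis, is a compositional tensor train (CTT) with $2L-1$ layers, ranks at most $p$ and $\mathcal O(Lp^3)$ parameters. We show that rank one and $\mathcal O(Lp^2)$ parameters suffice at the same width. More generally, any budget of $K\ge L$ layers can be met with $\mathcal O(Lp^2\max\{1,Lp/K\})$ parameters.

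We then prove that this whole trade-off is optimal for a class of activations containing $\tanh$, the logistic function, the sine and SiLU. The matching lower bound holds for almost all weights and for CTTs of any width, provided the input dimension is at least $p/7$ or the depth is at least $12\log_2p+8$. For these activations we also determine the optimal product of depth and rank up to a constant, and show that a width below $p/7$ forces exponentially many layers.
\end{abstract}

\section{Introduction}

This paper asks how large a compositional tensor train (CTT) has to be in order to represent a given deep neural network (DNN) exactly. We give encodings with any prescribed rank, together with lower bounds of the same order.

\paragraph{Compositions of tensor trains.}
A CTT is a composition of residual layers in the tensor-train (TT) format \cite{Os}. The model goes back to \cite{SO}, and Eigel, Miranda, Nouy and Sommer \cite{EMNS} studied its expressivity. Their main theorem \cite[Theorem 3.10]{EMNS} encodes a DNN of width $p$ and depth $L$ whenever the activation $\sigma$ is itself a compositional tensor, say of width $p_\sigma$. The encoding has width $p\,p_\sigma$, and its affine layers have ranks up to $p$. The resulting count of $\mathcal O(Lp^3)$ parameters exceeds the number of weights by a factor $p$, and the embedding of approximation spaces in \cite[Remark 3.15]{EMNS} is stated for a fixed width. We know of no later improvement and of no lower bound for this problem.

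\paragraph{Trading rank or width for depth.}
Chen, Li, Kim and Lavaei \cite{CLKL} factor a dense network layer into many layers whose matrices are diagonal plus low rank. Our construction is a tensor-train version of this idea, and it is elementary. Vardi, Yehudai and Shamir \cite{VYS} replace wide ReLU networks by narrow ones, at polynomial cost for approximation and at a cost exponential in $L$ for exact representation.

\paragraph{Lower bounds.}
Fefferman \cite{Fe} showed that a generic $\tanh$ network is determined by its output, up to symmetries, among generic $\tanh$ networks. A CTT can also multiply, and can therefore exploit identities such as $e^{u+v}=e^ue^v$. We control all such identities with Ax's theorem \cite{Ax}, in the manner of Risch's structure theorem \cite{Ri}. Our count of the information that crosses a bond follows the area--time bounds of Thompson \cite{Th} and the input/output bounds of Hong and Kung \cite{HK}. One step uses Tao's argument for the slice rank of a diagonal tensor \cite{Ta}.

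\paragraph{Contributions of this paper.}
Under the hypotheses of \cite[Theorem 3.10]{EMNS}, Theorem~\ref{thm:upper} gives an encoding with any rank bound $1\le r\le p$. At rank one it has $\mathcal O(Lp^2)$ parameters and width $p+2p_\sigma-1$. When $\sigma$ lies in the span of the basis, the bounds compare as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & layers & width & ranks & parameters\\\hline
\cite[Theorem 3.10]{EMNS} & $2L-1$ & $p$ & $p$ & $\mathcal O(Lp^3)$\\
Theorem~\ref{thm:upper}, rank one & $4Lp$ & $p$ & $1$ & $\mathcal O(Lp^2)$\\
Theorem~\ref{thm:upper}, rank $r$ & $4L\lceil p/r\rceil$ & $p$ & $r$ & $\mathcal O(Lp^2r)$\\
Theorem~\ref{thm:upper}, fewest layers & $L$ & $p$ & $p+1$ & $\mathcal O(Lp^3)$
\end{tabular}
\end{center}
As a consequence, the embedding of approximation spaces holds without fixing the width.

Most of the work goes into Theorem~\ref{thm:lower}, which shows that these encodings are optimal for $\tanh$ and related activations and for almost all weights. If the input dimension is at least $p/7$ and $L\ge3$, or if $L\ge 12\log_2p+8$, then the least number of parameters of an exact encoding with at most $K\ge L$ layers is
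\[
\Theta\big(Lp^2\max\{1,Lp/K\}\big).
\]
In every input dimension, $K$ layers of rank at most $r$ must satisfy $K\ge L-1$ and $K(r+1)\ge(L-2)p$, and a width below $p/7$ forces $K>2^{(L-4)/2}$. For ReLU we prove less: the depth--rank bound holds for an explicit network up to a logarithmic factor, even for approximation.

\paragraph{Structure of the paper.}
Section~\ref{sec:formats} fixes the formats and the measure of cost. Section~\ref{sec:upper} contains the encodings and Section~\ref{sec:lower} the lower bounds.

\section{Tensor Formats}\label{sec:formats}

\paragraph{Compositional tensor trains.}
Let $\Phi$ be a basis of $n$ functions $\R\to\R$. A CTT of \emph{width} $P$ with $K$ \emph{layers} is a map
\[
\mathfrak R\circ(\Id+\psi_K)\circ\dots\circ(\Id+\psi_1)\circ\mathfrak L,
\qquad
\psi_t(y)=U_{t,1}(y_1)\cdots U_{t,P}(y_P)\in\R^P .
\]
The core $U_{t,k}$ is an $r_{t,k-1}\times r_{t,k}$ matrix with entries in $\Span\Phi$, where $r_{t,0}=P$ and $r_{t,P}=1$. The \emph{ranks} are the numbers $r_{t,k}$ with $k\ge1$. In Section~\ref{sec:upper} the lift $\mathfrak L$ pads with zeros and the retraction $\mathfrak R$ selects coordinates. The lower bounds allow both to be arbitrary affine maps.

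\paragraph{Number of parameters.}
As in \cite[Remark 3.15]{EMNS}, the cost of a CTT is the total size of its cores,
\[
M=n\sum_{t=1}^K\sum_{k=1}^P r_{t,k-1}r_{t,k}.
\]
This count includes zero entries, unlike the count of non-zero parameters also reported in \cite{EMNS}. The smallest possible ranks are the ranks of the unfoldings of the coefficient tensor, and they are attained simultaneously \cite{Os}. They satisfy $r_{t,k}\le n\,r_{t,k-1}$, so that
\begin{equation}\label{eq:core}
n\,r_{t,k-1}r_{t,k}\ge r_{t,k}^2 .
\end{equation}

\paragraph{Elementary layers.}
We call $\psi$, and the layer $\Id+\psi$, \emph{elementary} if $\psi(y)=v\prod_k\varphi_k(y_k)$ with $v\in\R^P$ and $\varphi_k\in\Span\Phi$. A sum of $r$ elementary maps has ranks at most $r$. If $1\in\Phi$, an elementary layer remains elementary when unused coordinates are inserted.

\paragraph{Neural networks.}
A DNN $f:\R^d\to\R^{d_o}$ of width $p\ge d,d_o$ and depth $L$ is given by
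\[
z_1=A_1x+b_1,\qquad h_\ell=\sigma(z_\ell),\qquad z_{\ell+1}=A_{\ell+1}h_\ell+b_{\ell+1},\qquad f=z_L,
\]
with $z_\ell,h_\ell\in\R^p$ for $1\le\ell\le L-1$. Their entries $z_{\ell,j},h_{\ell,j}$ are regarded as functions of $x$.

\section{Encoding with prescribed ranks}\label{sec:upper}

In this section $\{1,\Id\}\subseteq\Phi$ and $1\le r\le p$. We split $\{1,\dots,p\}$ into $\lceil p/r\rceil$ consecutive \emph{blocks} of size at most $r$.

\subsection{Linear maps}

\begin{proposition}[Triangular maps]\label{prop:tri}
If $B\in\R^{p\times p}$ is triangular, then $y\mapsto By$ is a composition of $\lceil p/r\rceil$ layers of width $p$ with ranks at most $r$.
\end{proposition}
\begin{proof}
For a block $J$, the map $\psi_J(y)=\sum_{j\in J}y_j(B-I)e_j$ is a sum of at most $r$ elementary maps. If $B$ is upper triangular, apply the layers $\Id+\psi_J$ in increasing order of $J$. The layer for $J$ changes no coordinate beyond $\max J$, so every layer reads original values of $y$. The increments therefore add up to $(B-I)y$. If $B$ is lower triangular, use the decreasing order.
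\end{proof}

\subsection{Neural networks}

As in \cite{EMNS}, $\sigma$ is \emph{representable} if it is a CTT with lift $s\mapsto(s,0,\dots,0)$ and retraction $y\mapsto y_1$. Let $L_\sigma$ be its number of layers, $p_\sigma$ its width, and $m_\sigma$ the total number of non-zero coefficients of its layers in the tensor product basis. Put
\[
w_\sigma=2p_\sigma-1,\qquad c_\sigma=m_\sigma+p_\sigma(L_\sigma+1).
\]
If $\sigma\in\Span\Phi$, put instead $w_\sigma=0$ and $c_\sigma=1$.

\begin{proposition}[Activation with rank one]\label{prop:act}
There is a composition of at most $c_\sigma$ elementary layers on $\R^{1+w_\sigma}$ that maps $(s,0)$ to $(\sigma(s),0)$ for all $s\in\R$.
\end{proposition}
\begin{proof}
If $\sigma\in\Span\Phi$, take $\psi(s)=\sigma(s)-s$. Otherwise write the state as $(y,y')\in\R^{p_\sigma}\times\R^{p_\sigma}$ with $y'=0$. To apply a layer $\Id+\psi$ of $\sigma$ to $y$, first add $\psi(y)$ to $y'$, using one elementary layer for each non-zero coefficient. Then, for $i=1,\dots,p_\sigma$, apply the elementary increment $y_i'(e_i,-e_i)$. The state is now $(y+\psi(y),0)$. After the last layer of $\sigma$, clear $y_2,\dots,y_{p_\sigma}$ with the increments $-y_i(e_i,0)$.
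\end{proof}

\begin{theorem}[Encoding of a DNN with prescribed ranks]\label{thm:upper}
Let $\{1,\Id\}\subseteq\Phi$, let $\sigma$ be representable, and let $f$ be a DNN of width $p$ and depth $L$. For every $1\le r\le p$, the function $f$ is equal on $\R^d$ to a CTT with ranks at most $r$ and
\[
P=p+r\,w_\sigma,\qquad K\le(3+c_\sigma)L\lceil p/r\rceil,\qquad M=\mathcal O(Lp^2r).
\]
The implied constant depends only on $\sigma$ and $\Phi$. If $\sigma\in\Span\Phi$, then $f$ is also equal to a CTT with $L$ layers, width $p$ and ranks at most $p+1$.
\end{theorem}
\begin{proof}
Pad $x$, $A_1$, $A_L$ and $b_L$ with zeros, so that all matrices are $p\times p$.

\emph{Affine layers.} Let $\Pi_0=I$. Gaussian elimination with row pivoting gives, successively, permutation matrices $\Pi_\ell$ such that $\Pi_\ell A_\ell\Pi_{\ell-1}^{-1}$ is the product of a lower and an upper triangular matrix. This also holds for singular $A_\ell$. Since $\sigma$ acts coordinatewise, the network with these matrices and the biases $\Pi_\ell b_\ell$ computes $\Pi_Lf$. The retraction undoes $\Pi_L$. By Proposition~\ref{prop:tri}, each affine map takes $2\lceil p/r\rceil$ layers, plus one elementary layer for the bias.

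\emph{Activations.} Append $r$ groups of $w_\sigma$ coordinates, initially zero. For each block, run Proposition~\ref{prop:act} on all its coordinates simultaneously, each with its own group. Every increment is a sum of at most $r$ elementary maps, and the groups are zero again afterwards. This takes at most $c_\sigma\lceil p/r\rceil$ layers, which proves the bound on $K$. A layer has at most $2nPr^2$ parameters, which proves the bound on $M$.

\emph{The encoding with $L$ layers.} Take $\psi_1(y)=A_1y+b_1-y$ and $\psi_\ell(y)=A_\ell\sigma(y)+b_\ell-y$ for $\ell\ge2$. For every $k$, each of these maps has the form $g(y_1,\dots,y_k)\cdot1+\sum_{i=1}^pe_i\,g_i(y_{k+1},\dots,y_p)$. Its $k$-th unfolding thus has rank at most $p+1$.
\end{proof}

\begin{remark}[Approximation spaces]
Let $\Sigma_N^{\mathrm{DNN}}$ consist of the networks of any width and depth with $Lp^2\le N$. Let $\Sigma_N^{1}$ consist of the rank-one CTTs of any width with at most $N$ parameters. Theorem~\ref{thm:upper} gives $\Sigma_N^{\mathrm{DNN}}\subseteq\Sigma_{cN}^1$ with $c=c(\sigma,\Phi)$. In the notation of \cite[Remark 3.15]{EMNS}, it follows that $A_q^\alpha(X,\Sigma^{\mathrm{DNN}})\hookrightarrow A_q^\alpha(X,\Sigma^1)$. When the width is free, the count $\mathcal O(Lp^3)$ only turns a rate $\alpha$ into $2\alpha/3$.
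\end{remark}

\section{Lower bounds}\label{sec:lower}

Fix $\lambda\in\C\setminus\{0\}$. Let $\mathcal R_\lambda$ be the set of functions $\phi(s)=R(s,e^{\lambda s})$, where $R\in\C(T,S)$ has a denominator that does not vanish at $(s,e^{\lambda s})$ for real $s$. The function $\phi$ determines $R$. The set $\mathcal R_\lambda$ is stable under $\phi\mapsto\phi'$ and under
\[
\phi\mapsto\dot\phi,\qquad \dot\phi(s)=\lambda e^{\lambda s}(\partial_SR)(s,e^{\lambda s}).
\]
We call $\phi$ \emph{transcendental} if $R\notin\C(T)$. In that case $\phi'$ is transcendental, because a meromorphic function on $\C$ with a rational derivative is rational. So is $\dot\phi$, because $\partial_SR$ is non-zero and has no residue at $S=0$.

Until Section~\ref{sec:relu} we make two assumptions.
\begin{itemize}
\item[(A1)] The activation $\sigma$ and the elements of $\Phi$ are real-valued functions in $\mathcal R_\lambda$, and $\sigma$ is transcendental.
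\item[(A2)] $L\ge3$, and the entries of $A_1,\dots,A_L$ are algebraically independent over $\Q$.
\end{itemize}
Assumption (A1) holds for $\Phi=\{1,\Id,\sigma\}$ when $\sigma$ is $\tanh$, the logistic function, $\exp$, $\sin$, or the SiLU function $s/(1+e^{-s})$. The independence in (A2) holds for Lebesgue-almost all weights, and the biases are arbitrary. It implies that $A_1$ has rank $d$, that $A_2,\dots,A_{L-1}$ are invertible, and that $A_\ell^\top a$ has no zero entry when $a\ne0$ is a rational vector.

Fix a CTT that agrees with $f$ on a non-empty open set, and hence everywhere by analyticity. We may discard layers with $\psi_t=0$ and take all ranks minimal. The states
\[
y^0=\mathfrak L(x),\qquad y^t=y^{t-1}+\psi_t(y^{t-1})
\]
are analytic functions of $x$.

The proof has two parts. We first show that the CTT must produce all pre-activations $z_{\ell,j}$, one network layer after another, as linear combinations of its states. We then show that passing through two network layers requires either order $p$ scalars to cross each of order $p$ bonds, or a number of CTT layers exponential in $\ell$.

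\subsection{Exponentials as independent variables}

Let $\mathcal M$ be the field of fractions of the real-analytic functions $\R^d\to\C$. We use the following case of \cite[Theorem 3]{Ax}.

\begin{theorem}[Ax]
Let $u_1,\dots,u_m:\R^d\to\C$ be real-analytic and linearly independent over $\Q$ modulo constants. Then the transcendence degree of $\C(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})$ over $\C$ is at least $m$ plus the rank over $\mathcal M$ of the matrix $(\partial u_i/\partial x_j)$.
\end{theorem}

Let $\mathcal U$ be the list of all $z_{\ell,j}$ with $\ell\le L-1$, ordered by $\ell$, followed by all $y_i^t$ with $t<K$, ordered by $t$. Put $\cV=\R+\Span_\Q\mathcal U$. Let $\F$ be the algebraic closure in $\mathcal M$ of $\C(x,e^{\lambda u}:u\in\cV)$. It contains all states and all neurons.

The derivations in the next lemma describe the effect of rescaling the exponentials independently of each other.

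\begin{lemma}[Formal derivatives]\label{lem:D}
There exist a surjective $\Q$-linear map $u\mapsto[u]$ from $\cV$ to some $\Q^m$, with kernel $\R$, and commuting derivations $\partial_1,\dots,\partial_m$ of $\F$ that vanish on $\C(x)$, with the following properties.
\begin{itemize}
\item[(a)] If $[v_1],\dots,[v_j]$ are linearly independent, then $e^{\lambda v_1},\dots,e^{\lambda v_j}$ are algebraically independent over $\C(x)$.
\item[(b)] Writing $Dg=(\partial_\nu g)_\nu\in\F^m$, we have
\begin{equation}\label{eq:chain}
D\phi(u)=\phi'(u)\,Du+\dot\phi(u)\,[u]\qquad(\phi\in\mathcal R_\lambda,\ u\in\cV).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_m$ be the elements of $\mathcal U$ that are not, modulo constants, rational combinations of their predecessors. Let $[u]$ be the coordinate vector of $u$ in this basis of $\cV/\R$, and put $\theta_i=e^{\lambda u_i}$. By (A1), each element of $\mathcal U$ is a rational function of $x$ and of the exponentials $e^{\lambda u}$ of its predecessors. Hence $u_i$ is algebraic over $\C(x,\theta_1,\dots,\theta_{i-1})$, and $\F$ is algebraic over $\C(x,\theta_1,\dots,\theta_m)$.

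The Jacobian of $(u_i)_i$ has rank $d$, since $A_1$ does. Ax's theorem, applied to the $\lambda u_i$, shows that $\F$ has transcendence degree at least $m+d$ over $\C$. So the $\theta_i$ form a transcendence basis of $\F$ over $\C(x)$. The field $\F$ is also algebraic over the field generated over $\C(x)$ by the $m$ exponentials of any other basis of $\cV/\R$. This proves (a).

A derivation can be prescribed freely on a transcendental element, and in characteristic zero it extends uniquely to algebraic extensions. We may therefore set $\partial_\nu=0$ on $\C(x)$ and define, by induction on $i$,
\[
\partial_\nu\theta_i=\lambda\theta_i(\partial_\nu u_i+\delta_{i\nu}).
\]
The commutator $\Delta=\partial_\mu\partial_\nu-\partial_\nu\partial_\mu$ is a derivation with $\Delta\theta_i=\lambda\theta_i\Delta u_i$, so it vanishes by the same induction. For $u\in\cV$, a power of $e^{\lambda u}$ is a constant times a Laurent monomial in the $\theta_i$. Logarithmic differentiation gives $De^{\lambda u}=\lambda e^{\lambda u}(Du+[u])$, and \eqref{eq:chain} follows.
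\end{proof}

Orthogonality in $\F^m$ and $\F^p$ refers to the bilinear form $\xi\cdot\eta=\sum_\nu\xi_\nu\eta_\nu$. We write $D^2g(\xi,\eta)=\sum_{\mu,\nu}\xi_\mu\eta_\nu\,\partial_\mu\partial_\nu g$, which is symmetric in $\xi$ and $\eta$.

Consider a subspace $\Gamma\subseteq\Q^m$ and a finite list $\beta=(\beta_i)$ of elements of $\F$, which we call \emph{hints}. Define
\[
\cF(\Gamma,\beta)=\Big\{g\in\F: Dg\in\Span_\F\Gamma+\sum_i\F\,D\beta_i\Big\},\qquad \cF(\Gamma)=\cF(\Gamma,\emptyset).
\]
This is a field containing $\C(x)$ and the hints. By \eqref{eq:chain},
\begin{equation}\label{eq:stable}
u\in\cV\cap\cF(\Gamma,\beta),\quad [u]\in\Gamma\quad\Longrightarrow\quad\phi(u)\in\cF(\Gamma,\beta)\ \text{ for all }\phi\in\mathcal R_\lambda .
\end{equation}
We call $(\Gamma,\beta)$ \emph{closed} if every $u\in\cV$ with $[u]\in\Gamma$ belongs to $\cF(\Gamma,\beta)$.

For $g\in\cF(\Gamma,\beta)$, write $Dg=\sum_ja_j\gamma_j+\sum_ic_iD\beta_i$ with $\gamma_j\in\Gamma$ and $a_j,c_i\in\F$. The vectors $\gamma_j$ are constant. Differentiating once more therefore gives
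\begin{equation}\label{eq:hess}
D^2g(\xi,\eta)=\sum_ic_i\,D^2\beta_i(\xi,\eta)\qquad\text{whenever $\xi\perp\Gamma$ and $\xi\perp D\beta_i$ for all $i$.}
\end{equation}

\subsection{The order in which neurons are computed}

For $0\le\ell\le L-1$, let $Z_\ell\subseteq\Q^m$ be the span of the $[z_{\ell',j}]$ with $1\le\ell'\le\ell$. For $\ell\ge1$, a subspace $\Gamma\subseteq\Q^m$ and $\xi\in\F^m$, put
\[
N_\ell(\Gamma)=\{a\in\Q^p:[a\cdot z_\ell]\in\Gamma+Z_{\ell-1}\},\qquad
\rho_\ell(\Gamma)=\dim N_\ell(\Gamma),\qquad
\xi^\ell=(\xi\cdot[z_{\ell,j}])_{j=1}^p .
\]
Thus $\rho_\ell(\Gamma)$ measures how much of layer $\ell$ lies in $\Gamma$. By linear duality, over $\Q$ and hence over $\F$,
\begin{equation}\label{eq:dual}
\xi\mapsto\xi^\ell\quad\text{maps }(\Gamma+Z_{\ell-1})^\perp\text{ onto }N_\ell(\Gamma)^\perp .
\end{equation}
We also write $\K(\Gamma)=\C(x,e^{\lambda u}:[u]\in\Gamma)$.

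\begin{lemma}[Derivatives of the neurons]\label{lem:net}
Let $1\le\ell\le L-1$.
\begin{itemize}
\item[(a)] Every $u\in\cV$ with $[u]\in Z_\ell$ belongs to $\cF(Z_{\ell-1})$. For $\xi,\eta\perp Z_{\ell-1}$,
\begin{equation}\label{eq:neuron}
\xi\cdot Dh_{\ell,j}=\dot\sigma(z_{\ell,j})\,\xi_j^\ell,\qquad
D^2h_{\ell,j}(\xi,\eta)=\ddot\sigma(z_{\ell,j})\,\xi_j^\ell\eta_j^\ell .
\end{equation}
\item[(b)] $\dim Z_\ell=\ell p$. In particular $z_{\ell,j}$ is not constant, so $\sigma'(z_{\ell,j})$, $\dot\sigma(z_{\ell,j})$ and $\ddot\sigma(z_{\ell,j})$ are non-zero in $\F$.
\item[(c)] If $Z_{\ell-1}\subseteq\Gamma$ and $\rho_\ell(\Gamma)=0$, then each of the families $(\sigma'(z_{\ell,j}))_j$ and $(\dot\sigma(z_{\ell,j}))_j$ is algebraically independent over $\K(\Gamma)$. In particular, each is algebraically independent over $\C$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first claim follows from $Dz_{1,j}=0$ and \eqref{eq:stable} by induction on $\ell$. Together with \eqref{eq:hess}, it gives $\xi\cdot Dz_{\ell,j}=\eta\cdot Dz_{\ell,j}=D^2z_{\ell,j}(\xi,\eta)=0$. Now \eqref{eq:neuron} follows from \eqref{eq:chain}, applied to $\sigma$ and to $\dot\sigma$.

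(b) If $a\in\Q^p$ and $a\cdot z_1$ is constant, then $A_1^\top a=0$, so $a=0$. Assume the claim for $\ell$, and let $[a\cdot z_{\ell+1}]\in Z_\ell$. Choose $\xi\perp Z_{\ell-1}$ with $\xi^\ell=e_1$. By (a),
\[
0=\xi\cdot D(a\cdot z_{\ell+1})=(A_{\ell+1}^\top a)_1\,\dot\sigma(z_{\ell,1}).
\]
Hence $a=0$ by (A2).

(c) By Lemma~\ref{lem:D}(a), the $e^{\lambda z_{\ell,j}}$ are algebraically independent over $\K(\Gamma)$. This field contains $z_{\ell,j}$, which is transcendental over $\C$. Since $\sigma'$ and $\dot\sigma$ are transcendental, their values at $z_{\ell,j}$ are non-constant rational functions of $e^{\lambda z_{\ell,j}}$ over $\K(\Gamma)$. This proves the independence. By (b), the choice $\Gamma=Z_{\ell-1}$ is admissible.
\end{proof}

\begin{lemma}[No neuron can be skipped]\label{lem:force}
Let $(\Gamma,\emptyset)$ be closed, let $1\le\ell\le L-1$, and let $c\in\R^p$ have no zero entry. If $c\cdot h_\ell\in\cF(\Gamma)+\cF(Z_{\ell-1})$, then $Z_\ell\subseteq\Gamma$.
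\end{lemma}
\begin{proof}
For a rational vector $\xi\perp\Gamma+Z_{\ell-1}$, \eqref{eq:neuron} gives $\sum_jc_j\dot\sigma(z_{\ell,j})\xi_j^\ell=0$. Then $\xi^\ell=0$ by Lemma~\ref{lem:net}(c). Hence $Z_\ell\subseteq\Gamma+Z_{\ell-1}$, which settles the case $\ell=1$.

For $\ell>1$, write $z_{\ell,1}=u+u'$ with $[u]\in\Gamma$ and $[u']\in Z_{\ell-1}$. Then $u\in\cF(\Gamma)$ and $u'\in\cF(Z_{\ell-2})$. The first row of $A_\ell$ has no zero entry, so $Z_{\ell-1}\subseteq\Gamma$ by induction.
\end{proof}

For $0\le t\le K$, let $Y_t$ be the span of all $[y_i^{t'}]$ with $t'<t$. By \eqref{eq:stable} and induction, $y_i^t\in\cF(Y_t)$. Therefore $(Y_t,\emptyset)$ is closed, and
\begin{equation}\label{eq:time}
u\in\cV,\quad [u]\in Y_t,\quad t\ge1\quad\Longrightarrow\quad u\in\cF(Y_{t-1}).
\end{equation}

\begin{proposition}[Layers are computed in order]\label{prop:order}
The times $\tau_\ell=\min\{t:Z_\ell\subseteq Y_t\}$ exist and satisfy
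\[
0=\tau_0<\tau_1<\dots<\tau_{L-1}\le K,\qquad \rho_\ell(Y_{\tau_{\ell-1}})=0\quad(1\le\ell\le L-1).
\]
\end{proposition}
\begin{proof}
The first output of $f$ is an affine function of $y^K$, so it belongs to $\cF(Y_K)$. Lemma~\ref{lem:force} gives $Z_{L-1}\subseteq Y_K$, so the times exist. Lemma~\ref{lem:net}(b) gives $\rho_1(Y_0)=0$ and $\tau_1\ge1$.

Let $\ell\ge2$ and $t=\tau_{\ell-1}$, and suppose that $0\ne a\in N_\ell(Y_t)$. Then $[a\cdot z_\ell]\in Y_t$, so $(A_\ell^\top a)\cdot h_{\ell-1}\in\cF(Y_{t-1})$ by \eqref{eq:time}. By (A2) and Lemma~\ref{lem:force}, $Z_{\ell-1}\subseteq Y_{t-1}$. This contradicts the minimality of $t$. Thus $\rho_\ell(Y_t)=0$, and in particular $\tau_\ell>t$.
\end{proof}

For $1\le\ell\le L-2$, define the \emph{window}
\[
I_\ell=\{t:\tau_{\ell-1}<t<\tau_{\ell+1}\}.
\]
Every window is non-empty, and every layer lies in at most two windows. The entries of $z_{\ell+1}$ are affine combinations of entries of the states $y^t$ with $t<\tau_{\ell+1}$. Since $A_{\ell+1}$ is invertible, we can write
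\begin{equation}\label{eq:vw}
h_\ell=v+w .
\end{equation}
Here $v$ is an affine function of the states $y^t$ with $t\le\tau_{\ell-1}$, and $w$ is a linear function of the increments $y^t-y^{t-1}$ with $t\in I_\ell$.

\subsection{Information crossing a bond}

Fix $1\le k\le P$ and an interval of layers $I=\{t_0+1,\dots,t_1\}$. Put $r_k(I)=\sum_{t\in I}r_{t,k}$ if $k<P$, and $r_P(I)=0$. Let
\[
\Gamma_I=\Span_\Q\{[y_i^{t-1}]:i\le k,\ t\in I\}.
\]
Let the list of hints $\beta_I$ consist of $y_1^{t_0},\dots,y_k^{t_0}$ and, if $k<P$, the entries of the vectors
\[
U_{t,k+1}(y_{k+1}^{t-1})\cdots U_{t,P}(y_P^{t-1})\in\R^{r_{t,k}},\qquad t\in I .
\]
There are $k+r_k(I)$ hints.

The increment of layer $t$ is $U_{t,1}(y_1^{t-1})\cdots U_{t,k}(y_k^{t-1})$ times the displayed vector, which is $1$ if $k=P$. By induction on $t\in I$, the coordinates $y_1^{t-1},\dots,y_k^{t-1}$ and all entries of $y^t-y^{t-1}$ are therefore analytic functions of the hints. The same induction, using \eqref{eq:stable}, shows that they belong to $\cF(\Gamma_I,\beta_I)$. In particular $(\Gamma_I,\beta_I)$ is closed.

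\begin{proposition}[Bound from the input dimension]\label{prop:jac}
For every window $I_\ell$ and every $1\le k\le P$, we have $k+r_k(I_\ell)\ge d$.
\end{proposition}
\begin{proof}
Let $\nabla$ denote the Jacobian with respect to $x$. The function $w$ in \eqref{eq:vw} factors through the hints, so $\nabla w$ has rank at most $k+r_k(I_\ell)$. On the other hand,
\[
\nabla w=\diag(\sigma'(z_\ell))\,\nabla z_\ell-\nabla v .
\]
By the chain rule, the entries of $\nabla z_\ell$ and $\nabla v$ lie in $\K(Y_{\tau_{\ell-1}})$. The $\sigma'(z_{\ell,j})$ are algebraically independent over this field, by Lemma~\ref{lem:net}(c) and Proposition~\ref{prop:order}.

The matrix $\nabla z_\ell$ is $A_1$ multiplied by matrices that are invertible over $\F$. So it has a non-zero minor on some set $J$ of $d$ rows. The corresponding minor of $\nabla w$ is a polynomial in the $\sigma'(z_{\ell,j})$, and the coefficient of $\prod_{j\in J}\sigma'(z_{\ell,j})$ is that non-zero minor. Hence $\nabla w$ has rank $d$ at some point.
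\end{proof}

When $d$ is small, a window could avoid sending data through the bond by recomputing the network from $x$. The next three lemmas show that this takes exponentially many layers.

\begin{lemma}[Expansion]\label{lem:expand}
Let $(\Gamma,\beta)$ be closed with at most $q$ hints, and let $1\le\ell\le L-2$. Then $\min\{\rho_{\ell+1}(\Gamma),\,p-\rho_\ell(\Gamma)\}\le q$.
\end{lemma}
\begin{proof}
For $a\in N_{\ell+1}(\Gamma)$, closedness and Lemma~\ref{lem:net}(a) give $a\cdot z_{\ell+1}\in\cF(\Gamma,\beta)+\cF(Z_{\ell-1})$. On $(\Gamma+Z_{\ell-1})^\perp$, the linear form
\[
\xi\mapsto\xi\cdot D(a\cdot z_{\ell+1})=a^\top A_{\ell+1}\diag(\dot\sigma(z_\ell))\,\xi^\ell
\]
is therefore a combination of the forms $\xi\mapsto\xi\cdot D\beta_i$. Let $Q$ and $Q'$ be rational matrices whose columns are bases of $N_{\ell+1}(\Gamma)$ and $N_\ell(\Gamma)^\perp$. By \eqref{eq:dual}, the matrix $Q^\top A_{\ell+1}\diag(\dot\sigma(z_\ell))Q'$ has rank at most $q$.

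The entries of $A_{\ell+1}$ and the $\dot\sigma(z_{\ell,j})$ are jointly algebraically independent over $\Q$, by (A2) and Lemma~\ref{lem:net}(c). So the minors of order $q+1$ vanish identically in these quantities. Thus $Q^\top BQ'$ has rank at most $q$ for every $p\times p$ matrix $B$. As $Q$ and $Q'$ have full column rank, one of them has at most $q$ columns.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $(\Gamma,\beta)$ and $(\Gamma',\beta')$ have at most $q$ hints each, and let $1\le\ell\le L-1$. Let $W\subseteq\R^p$ be a subspace such that
\[
c\cdot h_\ell\in\cF(\Gamma,\beta)+\cF(\Gamma',\beta')+\cF(Z_{\ell-1})\qquad\text{for all }c\in W .
\]
Then $\dim W\le\rho_\ell(\Gamma)+\rho_\ell(\Gamma')+4q$.
\end{lemma}
\begin{proof}
Let $X\subseteq\F^m$ be the space of vectors orthogonal to $\Gamma+Z_{\ell-1}$ and to all $D\beta_i$. Define $X'$ in the same way from $(\Gamma',\beta')$. By \eqref{eq:dual}, their images under $\xi\mapsto\xi^\ell$ have codimensions at most $\rho_\ell(\Gamma)+q$ and $\rho_\ell(\Gamma')+q$ in $\F^p$.

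For $c\in\F^p$, consider the bilinear form
\[
B_c(\xi,\eta)=\sum_{j=1}^pc_j\,\ddot\sigma(z_{\ell,j})\,\xi_j^\ell\eta_j^\ell\qquad\text{on }X\times X'.
\]
If $c\in W$, then $B_c=D^2(c\cdot h_\ell)$ on $X\times X'$ by \eqref{eq:neuron}. Apply \eqref{eq:hess} to the three summands of $c\cdot h_\ell$, exchanging $\xi$ and $\eta$ for the second one. This shows that $B_c$ lies in the $\F$-span of the restrictions of the forms $D^2\beta_i$ and $D^2\beta_i'$, of which there are at most $2q$. Hence the linear map $c\mapsto B_c$ on $\Span_\F W$ has a kernel of dimension at least $\dim W-2q$.

We finish as in \cite{Ta}. A subspace of $\F^p$ of dimension $e$ projects onto some $e$ coordinates, so it contains a vector with at least $e$ non-zero entries. Take such a vector $c$ in the kernel. The diagonal form on $\F^p\times\F^p$ with entries $c_j\ddot\sigma(z_{\ell,j})$ has rank at least $\dim W-2q$. It vanishes on the product of the images of $X$ and $X'$. Its rank is therefore at most the sum of their codimensions, which is at most $\rho_\ell(\Gamma)+\rho_\ell(\Gamma')+2q$.
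\end{proof}

\begin{lemma}[Short intervals]\label{lem:short}
Let $7q<p$. Let $I$ be an interval with $k+r_k(I)\le q$ and $|I|\le2^j$ for an integer $j\ge0$. Then $\rho_\ell(\Gamma_I)\le q$ for all $2j+1\le\ell\le L-1$.
\end{lemma}
\begin{proof}
We use induction on $j$. If $|I|=1$, then $\rho_\ell(\Gamma_I)\le\dim\Gamma_I\le k\le q$, by Lemma~\ref{lem:net}(b).

Otherwise split $I$ into two non-empty intervals $I'$ and $I''$ of length at most $2^{j-1}$. Each has at most $q$ hints, and $\Gamma_I=\Gamma_{I'}+\Gamma_{I''}$. By induction, $\rho_{\ell-2}(\Gamma_{I'})\le q$ and $\rho_{\ell-2}(\Gamma_{I''})\le q$. For $a\in N_{\ell-1}(\Gamma_I)$, closedness and Lemma~\ref{lem:net}(a) give
\[
(A_{\ell-1}^\top a)\cdot h_{\ell-2}\in\cF(\Gamma_{I'},\beta_{I'})+\cF(\Gamma_{I''},\beta_{I''})+\cF(Z_{\ell-3}).
\]
Apply Lemma~\ref{lem:split} to the real span of the vectors $A_{\ell-1}^\top a$. Since $A_{\ell-1}$ is invertible, we obtain $\rho_{\ell-1}(\Gamma_I)\le6q$. Then $p-\rho_{\ell-1}(\Gamma_I)>q$, and Lemma~\ref{lem:expand} gives $\rho_\ell(\Gamma_I)\le q$.
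\end{proof}

\begin{proposition}[Large ranks or many layers]\label{prop:dich}
Every window satisfies $|I_\ell|>2^{(\ell-2)/2}$ or
\begin{equation}\label{eq:traffic}
k+r_k(I_\ell)\ge p/7\qquad\text{for all }1\le k\le P .
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $q=k+r_k(I_\ell)<p/7$ for some $k$. In \eqref{eq:vw}, the entries of $v$ lie in $\cF(Y_{\tau_{\ell-1}})$ and those of $w$ lie in $\cF(\Gamma_{I_\ell},\beta_{I_\ell})$. Lemma~\ref{lem:split} with $W=\R^p$, together with Proposition~\ref{prop:order}, gives $p\le\rho_\ell(\Gamma_{I_\ell})+4q$. Hence $\rho_\ell(\Gamma_{I_\ell})>q$. Lemma~\ref{lem:short} now forces $|I_\ell|>2^{\lfloor(\ell-1)/2\rfloor}\ge2^{(\ell-2)/2}$.
\end{proof}

\subsection{Optimality of the encoding}

\begin{theorem}[Lower bounds for exact encodings]\label{thm:lower}
Assume (A1) and (A2). Let a CTT with $K$ layers, width $P$, ranks at most $r$ and $M$ parameters agree with $f$ on a non-empty open set. Then:
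\begin{itemize}
\item[(i)] $K\ge L-1$ and $K(r+1)\ge(L-2)p$;
\item[(ii)] if $P<p/7$, then $K>2^{(L-4)/2}$;
\item[(iii)] if $d\ge p/7$ or $L\ge12\log_2p+8$, then $M\ge c\,Lp^2\max\{1,Lp/K\}$, where $c>0$ is an absolute constant.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Depth and rank.} Proposition~\ref{prop:order} gives $K\ge L-1$. Next take $k=1$ and $I=\{1,\dots,K\}$. The entries of $y^0$ lie in $\C(x)$, so the entries of all states lie in $\cF(\Gamma_I,\beta_I)$. Since $Z_{L-1}\subseteq Y_K$, so do all $z_{\ell,j}$ with $\ell\le L-1$. We have $\dim\Gamma_I\le K$, and the hint $y_1^0$ satisfies $Dy_1^0=0$. The vectors $Dz_{\ell,j}$ therefore lie in an $\F$-space of dimension at most $K+Kr$.

It remains to see that the $(L-2)p$ vectors $Dz_{\ell+1,j}$ with $1\le\ell\le L-2$ are linearly independent over $\F$. Given a non-trivial relation, let $\ell+1$ be the last layer in it, with coefficient vector $a\in\F^p\setminus\{0\}$. Pairing the relation with $\xi\perp Z_{\ell-1}$ gives $a^\top A_{\ell+1}\diag(\dot\sigma(z_\ell))\xi^\ell=0$. By Lemma~\ref{lem:net}(b) the vector $\xi^\ell$ is arbitrary, so $a=0$. This contradiction proves (i).

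\emph{Width.} If $P<p/7$, then \eqref{eq:traffic} fails for $k=P$. Proposition~\ref{prop:dich} with $\ell=L-2$ gives (ii).

\emph{Parameters.} Let $M_\ell$ be the number of parameters of the layers in $I_\ell$, so that $M_\ell\ge|I_\ell|\ge1$. We claim that \eqref{eq:traffic} implies
\begin{equation}\label{eq:window}
M_\ell\ge c_0\,p^2\max\{1,p/|I_\ell|\},\qquad c_0=\frac1{2\cdot14^3}.
\end{equation}
For $p<14$ the right-hand side is less than one. For $p\ge14$, \eqref{eq:traffic} gives $P\ge p/7$, and it gives $r_k(I_\ell)\ge p/14$ for each of the at least $p/28$ indices $k\le p/14$. By \eqref{eq:core} and the Cauchy--Schwarz inequality, the $k$-th cores of the window have at least
\[
\sum_{t\in I_\ell}r_{t,k}^2\ge\max\big\{r_k(I_\ell),\,r_k(I_\ell)^2/|I_\ell|\big\}
\]
parameters. Summing over these $k$ proves the claim.

If $d\ge p/7$, Proposition~\ref{prop:jac} gives \eqref{eq:traffic}, and hence \eqref{eq:window}, for all $L-2\ge L/3$ windows. For arbitrary $d$, let $\ell\ge6\log_2p+2$. By Proposition~\ref{prop:dich}, either \eqref{eq:traffic} holds or $M_\ell\ge|I_\ell|>p^3$, so \eqref{eq:window} holds in both cases. If $L\ge12\log_2p+8$, there are at least $L/2$ such windows.

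Under either hypothesis, \eqref{eq:window} thus holds for some $N\ge L/3$ windows. Each layer lies in at most two of them, so their lengths add up to at most $2K$. The Cauchy--Schwarz inequality now gives
\[
2M\ge c_0\,p^2\max\Big\{N,\ p\sum_\ell\frac1{|I_\ell|}\Big\}\ge c_0\,p^2\max\Big\{N,\frac{pN^2}{2K}\Big\},
\]
which proves (iii).
\end{proof}

\begin{corollary}[The optimal trade-off]\label{cor:main}
Let $\Phi=\{1,\Id,\sigma\}$. Assume (A1), (A2), and that $d\ge p/7$ or $L\ge12\log_2p+8$. For every $K\ge L$, the least number of parameters of a CTT with at most $K$ layers that represents $f$ is
\[
\Theta\big(Lp^2\max\{1,Lp/K\}\big),
\]
with absolute implied constants.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(iii). If $K<4L$, the encoding with $L$ layers from Theorem~\ref{thm:upper} has $\mathcal O(Lp^3)$ parameters, as required. If $K\ge4L$, apply that theorem with $r=\lceil p/\lfloor K/(4L)\rfloor\rceil$. The encoding then has at most $4L\lceil p/r\rceil\le K$ layers, and $r\le1+8Lp/K$.
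\end{proof}

\begin{remark}[The constant in the depth--rank bound]
Use the affine lift $x\mapsto(z_1,b_2,\dots,b_L)$, and add the terms $\sigma(z_{\ell,j})A_{\ell+1}e_j$ to the next group of coordinates, $r$ at a time. This encodes $f$ with ranks at most $r$ in $(L-1)\lceil p/r\rceil$ layers. So the bound $K(r+1)\ge(L-2)p$ is sharp up to a factor $1+o(1)$ when $L$, $r$ and $p/r$ tend to infinity.
\end{remark}

\subsection{ReLU networks}\label{sec:relu}

Assumption (A1) cannot simply be dropped. By \cite{BHRSY}, every ReLU network equals one with two hidden layers, and hence equals a sufficiently wide CTT with three layers. A depth--rank bound survives once the width is taken into account. Its proof combines Telgarsky's sawtooth \cite{Te} with the degree argument of Strassen \cite{St}.

\begin{proposition}[Depth and rank for ReLU]\label{prop:relu}
Let $\Phi=\{1,\Id,|\cdot|\}$, $p\ge2$, $L\ge3$ and $d=\lfloor p/2\rfloor$. There is a ReLU network $f:\R^d\to\R^d$ of width $p$ and depth $L$ with the following property. Every CTT $g$ with $K$ layers, width $P$, ranks at most $r$ and $\sup_{[0,1]^d}\|f-g\|_\infty\le1/4$ satisfies
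\[
9Kr\log_2(2KP+1)\ge(L-1)d .
\]
\end{proposition}
\begin{proof}
Let $f$ apply the $(L-1)$-fold iterate of $s\mapsto2\max\{s,0\}-4\max\{s-\frac12,0\}$ to each coordinate. The range of $\psi_t$ lies in the span of the at most $3r$ coefficient vectors of its first core. Hence the increments are fixed linear combinations of $G\le3Kr$ scalar functions $\gamma_1,\dots,\gamma_G$. Each $\gamma_i$ is a polynomial of degree at most $P$ in the entries of the preceding state and their absolute values. All states, and $g$, are affine functions of $(x,\gamma)$.

We have $d\le G$. Otherwise $c\cdot g$ is affine in $x$ for some $c$ with $\|c\|_1=1$. For $j=0,1,2$, take the point whose $i$-th coordinate is $j2^{1-L}$ if $c_i\ge0$ and $(j+1)2^{1-L}$ otherwise. The second difference of $c\cdot f$ along these three points is $-2$, and that of $c\cdot g$ is $0$. The error bound allows them to differ by at most $1$, a contradiction.

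Replacing each absolute value $|s|$ by $s$ or $-s$ turns $g$ into one of finitely many polynomial maps. By Sard's theorem, these have a common regular value $\eta\in(\frac14,\frac34)^d$. The map $f$ sends each of $2^{(L-1)d}$ dyadic subcubes affinely onto $[0,1]^d$. By the Poincar\'e--Miranda theorem, the equation $g(x)=\eta$ has a solution in the interior of each subcube.

The $KP$ entries of $y^0,\dots,y^{K-1}$ are affine in $(x,\gamma)\in\R^{d+G}$, so they realize at most $(2KP+1)^{d+G}$ sign vectors. For a fixed sign vector, each solution is a non-degenerate zero of a system in $(x,\gamma)$. This system consists of $d$ affine equations and the $G$ equations of degree at most $P$ that define the $\gamma_i$. B\'ezout's theorem allows at most $P^G$ such zeros. Thus
\[
2^{(L-1)d}\le(2KP+1)^{d+G}P^G\le(2KP+1)^{9Kr}.\qedhere
\]
\end{proof}

\begin{remark}[Open cases]
We have not determined the optimal number of parameters for ReLU networks, nor under (A1) when both $d<p/7$ and $L<12\log_2p+8$. Theorem~\ref{thm:lower} concerns exact representation only. It does not decide the converse embedding of approximation spaces asked about in \cite[Remark 3.15]{EMNS}.
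\end{remark}

\end{document}
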